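# The Price of Hiding the State of Charge in Lossless Energy Sharing Between EV Charging Stations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed energy sharing is often regarded as private because the stations exchange only energy quantities. This paper studies how much privacy any online algorithm can provide. We consider $n$ stations with lossless batteries of capacity $B$, ample power limits, constant grid prices, and bounded zero-mean net loads that are i.i.d. across stations and time. Leakage is the mutual information between one station's state of charge (SOC) at a random time and everything the other stations jointly observe. First, the least cost per station at leakage $\lambda\le1$ is shown to be of order $1/(B+\sqrt n+nB\sqrt\lambda)$. Then, for loads with a Lipschitz density and $n\to\infty$, the trade-off is obtained in closed form. Approaching the offline optimum requires $\ln2-\frac12$ nats (0.279 bits), and a distributed algorithm needs no more. Finally, in the same limit and at a fixed cost ratio above one, holding the load leakage to a small rate $l$ raises the least SOC leakage by $\Theta((B^2l)^{-1/3})$ when $B^2l$ is large.

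## I. Introduction

Electric vehicle (EV) charging stations with photovoltaic (PV) panels and batteries can lower their grid bills by sharing energy. Since the stations may have different owners, a sharing scheme should work without forecasts and keep local data confidential.

Yan and Chen [1] addressed both needs by combining Lyapunov optimization [2] with a truncated ADMM. Their bound on the gap to the offline optimum is of order $n/B$. They also argue that the charging load and the SOC are protected, because only shared energy is communicated. It is natural to ask how far the gap can be reduced while this protection is kept.

The benefit of combining storage with transmission was quantified in [3]. Incentives and fairness in battery sharing were studied in [4], [5]. These works impose no privacy constraint. A separate literature uses a battery to hide the load of a single household [6]–[9]. The closest result is due to Li, Khisti and Mahajan [7], who found the least load leakage rate for i.i.d. demand. Their policy also keeps the battery state independent of past meter readings, but it is not designed to hide that state from later readings. Hiding a controlled state from an observer who uses later data was formulated as a partially observed control problem in [10]. To our knowledge, no earlier work determines how much SOC information must be disclosed in order to pool batteries.

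We answer this question for lossless batteries with ample power limits, constant prices, and bounded i.i.d. zero-mean net loads. The observer is the set of all other stations. The contributions are as follows.

1. For every $n$ and $B$, we find the least cost at a given SOC leakage up to constant factors. If $n$ is large, $B\ge\sqrt n$ and the leakage is $O(n^{-2})$, the order $n/B$ in [1] cannot be improved.
2. For $n\to\infty$ and loads with a Lipschitz density, we find the exact trade-off. The lower bound holds even with a trusted coordinator. The matching algorithm broadcasts one number per station and slot, and keeps each battery secretly near full or near empty.
3. In the same limit, we prove an uncertainty relation between SOC leakage and load leakage. It yields a cube-root penalty for hiding both, and the algorithm attains this order.

The algorithm uses three known ideas. Its load filter is the policy of [7]. The fact that the least informative unbiased channel is supported on extreme points appears in [11]. Hiding a slow drift in noise is the principle of covert communication [12].

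## II. Mathematical Formulation

### A. System Overview

We use the model of [1] with $n\ge2$ identical stations, unit efficiencies, no degradation cost, no load shedding, and constant prices $c^s<c^b$. Let $S_i(t)\in[-B/2,B/2]$ be the SOC at the end of slot $t$, measured from the middle of its range. Let $X_i(t)$ be the charging demand minus the PV output, and $G_i(t)$ the net purchase from the grid. With shared energies $e_{ij}=-e_{ji}$,

$$S_i(t)=S_i(t-1)-X_i(t)+Y_i(t)+G_i(t),\qquad Y_i=\sum_{j\ne i}e_{ij}.\tag{1}$$

We make the following assumptions.

**A1:** The $X_i(t)$ are i.i.d. over $i$ and $t$, with $|X|\le1$, mean zero and variance $\sigma^2>0$.

**A2:** The power limits allow $|S_i(t)-S_i(t-1)|\le7$ and $|e_{ij}|\le8/n$.

**A3:** $X$ has a density $f$ that is Lipschitz on $\mathbb R$.

All lower bounds use only A1.

A *policy* is any feasible rule for which the load vector of slot $t$ is independent of everything that happens before slot $t$. It may be centralized and randomized, may know the law of $X$, and may choose the initial SOCs.

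### B. Modelling of Cost and Leakage

Fix a horizon $T$ and write $\langle u\rangle=T^{-1}\sum_{t=1}^T\mathbb E\,u(t)$. A bar denotes an average over stations. Let $\tau$ be an independent uniform slot in $\{1,\dots,T\}$.

The *view* $\mathcal V_i$ is everything the stations other than $i$ observe up to time $T$. It consists of their loads, SOCs, grid trades, shared energies and random seeds, and all messages they receive. Define, in nats,

$$g_i=\langle|G_i|\rangle,\qquad \Lambda_i=I\big(S_i(\tau);\mathcal V_i,\tau\big),\qquad L_i=\tfrac1T I\big(X_i(1),\dots,X_i(T);\mathcal V_i\big).$$

The grid volume $g$, the *SOC leakage* $\Lambda$ and the *load leakage* $L$ are the upper limits of $\bar g$, $\bar\Lambda$ and $\bar L$ as $T\to\infty$. Sharing payments cancel, and purchases balance sales in the long run. Hence the total time-average cost is $(c^b-c^s)\,ng/2$.

These quantities also describe an outside eavesdropper. Suppose each station uses only its own data, private coins and received messages, and the messages determine the shared energies, as in [1]. Given the complete message log, the stations' private inputs are then independent, by the rectangle property of protocols [13]. So the log alone yields the same $\Lambda$ and $L$.

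### C. Offline Benchmark

**Lemma 1.** *Under A1 and A2, the grid volume $g^*$ of the offline optimum satisfies $ng^*\le\sigma^2/B$, and $ng^*\to\sigma^2/B$ as $n\to\infty$.*

The proof is in Appendix A. For $\rho\in(0,1)$, the condition

$$g\le\frac{\sigma^2}{\rho nB}\tag{2}$$

therefore asks for a cost of asymptotically at most $1/\rho$ times the offline optimum. Let $\Lambda_n(\rho,l)$ be the infimum of $\Lambda$ over policies that satisfy (2) and $L\le l$. The value $l=\infty$ means that the load is not protected.

## III. Performance Limits of Online Algorithms

### A. Any Number of Stations

**Proposition 1.** *Assume A1 and A2. For all $n\ge2$, $B>0$ and $\lambda\in[0,1]$, the infimum of $g$ over policies with $\Lambda\le\lambda$ is*

$$\Theta\!\left(\frac1{B+\sqrt n+nB\sqrt\lambda}\right),$$

*with constants that depend only on $\sigma$.*

The proof is in Appendix B. The three terms come from a station's own battery, netting within a slot, and the disclosed part of the other batteries.

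For $B\ge\sqrt n$, the least total cost is of order $\min\{n,\lambda^{-1/2}\}/B$, whereas the offline cost is $O(1/B)$. The gap bound $A/V$ of [1] has $A$ proportional to $n$ and $V$ at most proportional to $B$. (In our special case the printed denominator of $V_{\max}$ vanishes. We read its lowest price as $c^s$, the marginal value of surplus PV.) Thus the order of that bound can be improved exactly when $\lambda\gg n^{-2}$.

### B. Exact Trade-off for Many Stations

Define $\varphi(y)=\frac{1+y}2\ln(1+y)+\frac{1-y}2\ln(1-y)$ on $[-1,1]$, and

$$\Phi(\rho)=\frac1\rho\int_0^\rho\varphi(y)\,dy=\frac{(1+\rho)^2\ln(1+\rho)-(1-\rho)^2\ln(1-\rho)}{4\rho}-\frac12.$$

**Proposition 2.** *Assume A1–A3. For every $B>0$ and $\rho\in(0,1)$,*

$$\lim_{n\to\infty}\Lambda_n(\rho,\infty)=\Phi(\rho).$$

The limit depends on neither the capacity nor the load law. It tends to $\ln2-\frac12$ as $\rho\to1$.

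The reason is as follows. Condition (2) forces the average SOC to spread over at least a fraction $\rho$ of its range, and the other stations know this average almost exactly. It says least about an individual battery when every battery is either full or empty.

### C. Hiding Both the SOC and the Load

A battery at an end of its range has no room to absorb fluctuations. It must pass them to its neighbors, which exposes the load.

**Proposition 3.** *Assume A1–A3 and fix $\rho\in(0,1)$. There are positive constants $c,C,l_0,\ell_0$, depending only on $\rho$ and $\sigma$, such that whenever $\ell_0/B^2\le l\le l_0$,*

$$\Phi(\rho)+\frac{c}{(B^2l)^{1/3}}\le\liminf_{n\to\infty}\Lambda_n(\rho,l)\le\limsup_{n\to\infty}\Lambda_n(\rho,l)\le\Phi(\rho)+\frac{C}{(B^2l)^{1/3}}.$$

The lower bounds in Propositions 2 and 3 are proved in Appendix C. The upper bounds follow from the next section.

## IV. Distributed Implementation

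### A. Algorithm Design

We split the SOC as $S_i=H_i+R$, where $H_i$ is secret and $R$ is a small public part common to all stations. In each slot, station $i$ chooses $H_i(t)$ and broadcasts

$$M_i(t)=X_i(t)+H_i(t)-H_i(t-1).\tag{3}$$

Let $[\cdot]_w$ denote clipping to $[-w,w]$. The stations then set

$$e_{ij}=\frac{M_i-M_j}n,\qquad R(t)=[R(t-1)-\bar M(t)]_q,\qquad G_i(t)=G(t):=R(t)-R(t-1)+\bar M(t).\tag{4}$$

These choices satisfy (1).

The parameters are a buffer size $q$, a dither size $\eta$, and integer phase lengths $T_1\ge B$ and $T_2$. Put $a=B/2-2\eta$ and $w=\rho B/2$. Let $d_r(x)=r^{-1}\cos^2(\pi x/2r)$, a density on $[-r,r]$. Epoch $k$ ends at $t_k=k(T_1+T_2)$.

**Algorithm 1: Sharing with secret full and empty targets.** Start from $H_i=R=z_0=0$. Apply (3) and (4) in every slot. In epoch $k=1,2,\dots$:

1. *Public level.* Set $z_k=[z_{k-1}+R(t_{k-1})]_w$.
2. *Secret target.* Station $i$ independently draws $\beta_i\in\{\pm1\}$ with mean $z_k/a$, $D_i\sim d_\eta$ and $F_i^0\sim d_q$. It sets $U_i=a\beta_i+D_i$.
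3. *Moving phase.* For $t=t_{k-1}+j$ with $1\le j\le T_1$, it sets
$$H_i(t)=\Big(1-\frac j{T_1}\Big)H_i(t_{k-1})+\frac j{T_1}(U_i+F_i^0)+N_i(t),$$
where $N_i(t)$ is fresh and uniform on $[-\min\{q,1\},\min\{q,1\}]$. At $j=T_1$ it puts $F_i(t)=F_i^0+N_i(t)$. Denote the density of this variable by $p_F$.
4. *Holding phase.* In each of the next $T_2$ slots, it draws $M_i(t)$ from the conditional law of $X'$ given $F'-X'=F_i(t-1)-X_i(t)$, where $F'\sim p_F$ and $X'\sim f$ are independent. It sets $F_i(t)=F_i(t-1)-X_i(t)+M_i(t)$ and $H_i(t)=U_i+F_i(t)$.

In Step 4, the pair $(F_i(t),M_i(t))$ has the law of $(F',X')$. Hence $F_i(t)$ keeps the density $p_F$, has mean zero, and satisfies $|F_i(t)|\le2q$.

### B. Feasibility and Performance Analysis

**Proposition 4.** *Assume A1–A3, $\rho\in(0,1)$ and $0<4q\le\eta\le(1-\rho)B/8$. There are $T_1,T_2$ such that, for all large $n$, Algorithm 1 is feasible, satisfies (2), and has*

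$$\Lambda\le\Phi(\rho)+C_1\Big(\frac\eta B+\frac{q^2}{\eta^2}\Big).$$

*If $q\ge1$, it also has $L\le C_1/q^2$. The constant $C_1\ge1$ depends only on $\rho$.*

The proof is in Appendix D. Letting $\eta\to0$ and $q/\eta\to0$ gives the upper bound in Proposition 2.

For Proposition 3, take $q=\sqrt{C_1/l}$ and $\eta=B^{1/3}q^{2/3}$. The hypotheses hold when $l\le1$ and $B^2l$ is large. Both $\eta/B$ and $q^2/\eta^2$ then equal $(C_1/(B^2l))^{1/3}$.

## V. Discussion

Table I evaluates the formula of Proposition 2.

**Table I. Least SOC leakage as $n\to\infty$.**

| Cost relative to the offline optimum | $\to1$ | 1.25 | 2 | 5 |
|---|---|---|---|---|
| Leakage (bits) | 0.279 | 0.166 | 0.062 | 0.010 |

Moving the secret targets matters. Suppose instead that a fixed secret offset is added to a public level that is uniform on a fraction $\rho$ of the range. The leakage is then at least $\ln(\rho/(1-\rho))$, which diverges as the cost approaches the optimum.

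The results have several limitations. The leakage concerns the SOC in one slot, rather than its trajectory. Propositions 2–4 give no rate of convergence in $n$. Algorithm 1 needs the load law and cycles the batteries, which is free only in the lossless model. The constant in the cube-root term remains open.

## VI. Conclusion

For lossless sharing with constant prices and A1–A2, with all other stations as the observer, we found the following.

(1) SOC leakage $\lambda\le1$ buys an effective capacity of order $B+\sqrt n+nB\sqrt\lambda$.

(2) Under A3 and as $n\to\infty$, a cost ratio of $1/\rho$ requires exactly $\Phi(\rho)$ nats.

(3) In the same limit, a small load leakage $l$ adds $\Theta((B^2l)^{-1/3})$ nats when $B^2l$ is large.

## Appendix

### A. Preliminaries and Proof of Lemma 1

We write $D(\cdot\|\cdot)$ for relative entropy and use three standard facts.

- **(F1)** $I(Z;W)\le\mathbb E\,D(P_{Z|W}\|\nu)$ for every law $\nu$. Refining $W$ cannot decrease the right side.
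- **(F2)** Pinsker's inequality: $|\mathbb E_Pu-\mathbb E_Qu|^2\le2\|u\|_\infty^2D(P\|Q)$, also for complex $u$.
- **(F3)** $|\mathbb E_Pu-\mathbb E_Qu|^2\le2(\mathbb E_Pu^2+\mathbb E_Qu^2)D(P\|Q)$. This follows from Cauchy–Schwarz and $\int(\sqrt{dP}-\sqrt{dQ})^2\le D(P\|Q)$.

Suppose a bounded process satisfies $Z(t)-G(t)=Z(t-1)-\xi(t)$, where $\xi(t)$ is centered, has variance $v$, and is independent of the past. Squaring and averaging gives

$$\langle-2GZ\rangle\le v+O(1/T).\tag{A.1}$$

In particular, if $Z(t)=[Z(t-1)-\xi(t)]_w$, then $\langle|G|\rangle\le v/(2w)+O(1/T)$.

Let $s(t)=2\bar S(t)/B\in[-1,1]$.

**Lemma 2.** *For every policy and every Lipschitz $\psi\ge0$ of compact support,*

$$\langle\psi(s)\rangle\le\frac{nB\bar g}{2\sigma^2}\int\psi+O(n^{-1/2}+n/T),$$

*where the constant depends only on $\psi$, $B$ and $\sigma$.*

*Proof.* Choose $\Psi$ with $\Psi''=\psi$ and $|\Psi'|\le\frac12\int\psi$. We have $s(t)=s(t-1)-2\bar X(t)/B+2\bar G(t)/B$ and $\mathbb E|\bar X|^3=O(n^{-3/2})$. Taylor's formula gives

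$$\mathbb E\Psi(s(t))-\mathbb E\Psi(s(t-1))\ge\frac{2\sigma^2}{nB^2}\mathbb E\psi(s(t-1))-\frac{\mathbb E|\bar G(t)|}B\int\psi-O(n^{-3/2}).$$

Now sum over $t$. ∎

*Proof of Lemma 1.* The greedy rule $S_i(t)=[S_i(t-1)-\bar X(t)]_{B/2}$, with equal initial levels and $e_{ij}=(X_i-X_j)/n$, is feasible. By (A.1) it has $ng\le\sigma^2/B$. Lemma 2, with $\psi$ decreasing to the indicator of $[-1,1]$, shows that it has $ng\ge\sigma^2/B-o(1)$.

It remains to show that this rule is optimal offline. Split its grid trades into maximal runs of equal sign. From the last trade of one run to the last trade of the next, the total SOC crosses its whole range. Any other schedule must therefore trade at least as much in that interval. These intervals are disjoint, and the first run contributes a difference of at most $nB$. ∎

**Lemma 3.** *Let the density $p$ vanish outside $[-r,r]$, and let $\sqrt p$ be $5r^{-3/2}$-Lipschitz on $\mathbb R$. For $0<y_0\le r$ there is a bounded density $\nu_0$ on $[-2r,2r]$ with $D(p(\cdot-y)\|\nu_0)\le Cy_0^2/r^2$ for all $|y|\le y_0$. The constant $C$ is absolute.*

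*Proof.* Put $\epsilon=y_0^2/(2r^2)$ and $\nu_0=(1-\epsilon)p+\epsilon/(4r)$. With $\delta=5r^{-3/2}y_0$ we have $|p(\cdot-y)-p|\le\delta(2\sqrt p+\delta)$ and $p\le25/r$. Hence

$$(p(\cdot-y)-\nu_0)^2\le C(\epsilon/r)(p+\epsilon/r),\qquad \nu_0\ge(p+\epsilon/r)/4.$$

The $\chi^2$-divergence, which bounds $D$, is therefore $O(\epsilon)$. ∎

The lemma applies to $d_r$. It also applies to $p_F$ with $r=2q$, since by Minkowski's inequality convolution does not increase the Lipschitz constant of the square root.

**Lemma 4.** *Let $U$ lie in an interval of length $b$. Let $M$ have a conditional density $p_u(m)$ that is absolutely continuous in $u$, with $\int|\partial_up_u(m)|\,dm\le\delta$. Then $I(U;M)\le b\delta$.*

*Proof.* We have $\int\sup_up_u(m)\,dm\le1+b\delta$. Apply (F1) with $\nu$ proportional to this envelope, as in [14]. ∎

### B. Proof of Proposition 1

**Lower bound.** Let $K=\sigma^2/g$. (If $g=0$, use any positive number in place of $g$.) We may assume $K>8\sqrt n$. Let $u$ be the largest integer with $r:=\sigma\sqrt{nu}\le K/4$. Then $r\ge K/8\ge1$.

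Put $Z=\sum_iS_i$. Let $\Gamma_i(t)$ be the sum of $G_i$ over slots $t+1,\dots,t+u$, and let $\Gamma=\sum_i\Gamma_i$. Let $\Xi(t)$ be the total load in those slots, so that $Z(t+u)-Z(t)=\Gamma-\Xi$. We average over $t\le T-u$ and omit terms that vanish as $T\to\infty$.

Let $\delta^2=\langle(\Gamma-\Xi)^2\rangle$. The increments of $Z$ and $Z^2$ telescope, and $\Xi(t)$ is centered and independent of $Z(t)$. Hence $\langle\Gamma\rangle=0$ and

$$\delta^2=-2\sum_i\big\langle(S_i-\langle S_i\rangle)\Gamma\big\rangle.$$

Let $\hat S_i(t)=\mathbb E[S_i(t)\mid\mathcal V_i]$. Since $\mathcal V_i$ determines $\Gamma-\Gamma_i$,

$$\big\langle(S_i-\langle S_i\rangle)\Gamma\big\rangle=\big\langle(\hat S_i-\langle S_i\rangle)\Gamma\big\rangle+\big\langle(S_i-\hat S_i)\Gamma_i\big\rangle.$$

By (F2), $\langle(\hat S_i-\langle S_i\rangle)^2\rangle\le B^2\Lambda_i/2$. Also $\langle\Gamma^2\rangle^{1/2}\le\delta+r$ and $\sum_i\langle|\Gamma_i|\rangle\le ung=r^2/K$. Therefore

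$$\delta^2\le nB\sqrt{2\lambda}\,(\delta+r)+2Br^2/K.\tag{B.1}$$

Next, $\mathbb E\Xi^4\le3r^4+r^2\le4r^4$, so Hölder's inequality gives $\mathbb E|\Xi|\ge r/2$. Thus $\delta\ge r/2-r^2/K\ge r/4$. Dividing (B.1) by $\delta$ gives $\delta\le5nB\sqrt{2\lambda}+2B$. Hence

$$K\le32\delta\le227\,nB\sqrt\lambda+64B.$$

**Upper bound.** First, let every station run $S_i(t)=[S_i(t-1)-X_i(t)]_{B/2}$ alone, starting independently from a stationary law. Such a law exists because the chain is Feller on a compact interval. Then $\Lambda=0$, and $g\le\sigma^2/B$ by (A.1).

Second, use (3) and (4) with independent constant secrets $H_i\sim d_{B/4}$ and $q=cB\sqrt\lambda$, where $c\le1/4$. Then $M_i=X_i$, and $H_i$ is independent of $\mathcal V_i$. By (F1) and Lemma 3, $\Lambda\le\lambda$ for a small absolute $c$. Since $|G|\le|\bar X|$, we have $g\le\sigma/\sqrt n$. If $q>0$, (A.1) also gives $g\le\sigma^2/(2nq)$. The better of the two policies attains the stated order. ∎

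### C. Lower Bounds in Propositions 2 and 3

Take a sequence of policies with $n\to\infty$ that satisfy (2) and $L\le l$. For each, choose $T\ge n^2$ so large that

$$\bar g\le(1+\tfrac1n)\frac{\sigma^2}{\rho nB},\qquad \bar L\le(1+\tfrac1n)l,\qquad \bar\Lambda\le\Lambda+\tfrac1n.$$

After passing to a subsequence, $s=s(\tau)$ converges in law to some $s_\infty$. By Lemma 2, $s_\infty$ has a density bounded by $1/(2\rho)$.

Put $x_i=2S_i(\tau)/B$ and $s_i=s-x_i/n$. Then $s_i$ is a function of $(\mathcal V_i,\tau)$. Let $b_i\in\{\pm1\}$ be an auxiliary sign whose conditional mean, given everything else, is $x_i$. The chain rule gives

$$\Lambda_i=I(b_i;s_i)+I(x_i;s_i\mid b_i)+J_i,\qquad J_i=I(x_i;\mathcal V_i,\tau\mid s_i).\tag{C.1}$$

**Step 1: The first term averages to at least $\Phi(\rho)-o(1)$.** For Lipschitz $\theta$, the variational formula for relative entropy gives

$$I(b_i;s_i)\ge\mathbb E\big[\theta(s_i)x_i-\ln\big(\cosh\theta(s_i)+(\mathbb Ex_i)\sinh\theta(s_i)\big)\big].$$

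Replacing $s_i$ by $s$ costs $O(1/n)$. Average over $i$, use the concavity of the logarithm, and let $n\to\infty$. With $m=\mathbb Es_\infty\in(-1,1)$, we obtain the lower bound

$$\mathbb E\big[\theta(s_\infty)s_\infty-\ln(\cosh\theta(s_\infty)+m\sinh\theta(s_\infty))\big].$$

Take $\theta(y)=[\operatorname{artanh}y-\operatorname{artanh}m]_K$ and let $K\to\infty$. By monotone convergence the bound tends to $\mathbb E\varphi_m(s_\infty)$, where

$$\varphi_m(y)=\varphi(y)-\varphi(m)-\varphi'(m)(y-m)\ge0.$$

For any two points $y\pm r$ in $[-1,1]$,

$$\frac{\varphi_m(y+r)+\varphi_m(y-r)}2\ge\frac12\int_{-r}^r(r-|u|)\,\varphi''(y+u)\,du\ge\varphi(r).$$

The last inequality holds because $\varphi''(y)=1/(1-y^2)$ is even and convex, so the integral is smallest at $y=0$.

Thus $\{\varphi_m<\varphi(r)\}$ has diameter at most $2r$, and $s_\infty$ lies in it with probability at most $r/\rho$. So $\varphi_m(s_\infty)$ stochastically dominates $\varphi$ of a uniform variable on $[0,\rho]$. Its mean is at least $\Phi(\rho)$. This proves the lower bound in Proposition 2.

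**Step 2: Staying away from the endpoints increases the second term.** Let $v_i=1-\mathbb Ex_i^2$ and $\kappa_i=\operatorname{Cov}(x_i,s_i)$. We claim that

$$I(x_i;s_i\mid b_i)\ge v_i\kappa_i^2/4.\tag{C.2}$$

Assume $v_i>0$. Let $P$ be the law of $(x_i,s_i,b_i)$. Let $Q$ have the same $(x_i,b_i)$ and $(s_i,b_i)$ marginals, with $x_i$ and $s_i$ independent given $b_i$. The left side of (C.2) is $D(P\|Q)$.

The function $u=(x_i-b_i)s_i$ has mean zero under $P$, and second moment at most $v_i$ under both laws. Since $\mathbb E[(x_i-b_i)\mathbf 1\{b_i=\pm1\}]=\mp v_i/2$,

$$|\mathbb E_Qu|=\frac{v_i}2\,\big|\mathbb E[s_i\mid b_i=1]-\mathbb E[s_i\mid b_i=-1]\big|\ge v_i|\operatorname{Cov}(b_i,s_i)|=v_i|\kappa_i|.$$

Now (F3) gives (C.2).

**Step 3: An uncertainty relation for the third term.** For fixed $\omega\in(0,1]$, we claim that

$$\sqrt{J_iL_i}\ \ge\ \omega\Big(\frac{\sigma^2}{12}\big|\mathbb Ee^{\mathrm i\omega S_i(\tau)}\big|^2-L_i\Big)-o(1),\tag{C.3}$$

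uniformly over stations with $J_i<\infty$, $g_i=O(1/n)$ and bounded $L_i$. Drop the station index and define

$$\zeta_t=e^{\mathrm i\omega S(t)},\qquad \hat\zeta_t=\mathbb E[\zeta_t\mid\mathcal V],\qquad \chi=\mathbb Ee^{-\mathrm i\omega X},$$
$$\xi_t=e^{-\mathrm i\omega X(t)}-\chi,\qquad \Delta_t=\mathbb E[\zeta_{t-1}\xi_t\mid\mathcal V].$$

The view determines $Y(t)$. By (1), $|\hat\zeta_t|$ and $|\chi\hat\zeta_{t-1}+\Delta_t|$ therefore differ by at most $\omega\,\mathbb E[|G(t)|\mid\mathcal V]$. Both are at most one, so

$$\langle|\hat\zeta_t|^2\rangle\le\langle|\chi\hat\zeta_{t-1}+\Delta_t|^2\rangle+o(1).\tag{C.4}$$

Let $\check\zeta_t$ be the function $y\mapsto\mathbb E[\zeta_\tau\mid s_i=y]$ evaluated at the slot-$t$ value of $s_i$. By (F2), $\langle|\hat\zeta-\check\zeta|^2\rangle\le\min\{2J,4\}$.

The variable $\check\zeta_{t-1}$ is determined by $\mathcal V$, and $(\check\zeta_{t-1},\zeta_{t-1})$ is independent of $\xi_t$. Hence $\check\zeta_{t-1}$ is orthogonal to $\Delta_t$. Expanding (C.4) gives

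$$(1-|\chi|^2)\langle|\hat\zeta|^2\rangle\le2\langle|\hat\zeta-\check\zeta|^2\rangle^{1/2}\langle|\Delta|^2\rangle^{1/2}+\langle|\Delta|^2\rangle+o(1).\tag{C.5}$$

To bound $\Delta$, cut time into windows of $m$ slots. Let $\Theta$ list the values of $\zeta$ at the window starts, rounded to $m$th roots of unity. Reconstruct $\zeta_{t-1}$ from the rounded value and from $X,Y$ in its window, ignoring $G$. The result $\zeta'_{t-1}$ has modulus one and is a function of

$$\mathcal W_t=(\mathcal V,\Theta,X(1),\dots,X(t-1)).$$

It satisfies $\langle|\zeta_{t-1}-\zeta'_{t-1}|^2\rangle\le2(\pi/m+\omega mg_i)$. Because the loads are independent, the chain rule gives

$$\sum_tI(X(t);\mathcal W_t)\le TL+\lceil T/m\rceil\ln m.$$

Since $|\xi_t|\le2\omega$, (F2) gives $\mathbb E|\mathbb E[\xi_t\mid\mathcal W_t]|^2\le8\omega^2I(X(t);\mathcal W_t)$. Write $\zeta=\zeta'+(\zeta-\zeta')$ in the definition of $\Delta_t$ and take $m=\lceil\sqrt n\rceil$. This yields

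$$\langle|\Delta|^2\rangle\le8\omega^2L+o(1).$$

Finally, $\langle|\hat\zeta|^2\rangle\ge|\mathbb E\zeta_\tau|^2$. With $X'$ an independent copy of $X$, we also have $1-|\chi|^2=\mathbb E[1-\cos\omega(X-X')]\ge2\sigma^2\omega^2/3$. Substituting these bounds into (C.5) proves (C.3).

**Step 4: Combining the bounds.** We have $\bar\kappa=\operatorname{Var}s-O(1/n)$. The density bound gives $\operatorname{Var}s_\infty\ge\rho^2/3$. As $\kappa_i\le1$, for large $n$ at least a fraction $\rho^2/8$ of the stations have $\kappa_i\ge\rho^2/6$. By Markov's inequality, at least a fraction $\rho^2/16$ of all stations also have

$$L_i\le33l/\rho^2,\qquad g_i\le33\sigma^2/(\rho^3nB).$$

Fix such a station. Put $\ell=B^2l\ge1$, $k=\lceil\ell^{1/3}\rceil$ and $\omega=2\pi k/B\le4\pi\sqrt l$. Choose $l_0$ so that $\omega\le1$ and $33l/\rho^2\le\sigma^2/64$.

*Case 1: $v_i\ge1/(4\pi k)$.* By (C.2), the second term of (C.1) is at least $c\ell^{-1/3}$.

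*Case 2: $v_i<1/(4\pi k)$.* Since $|e^{\mathrm i\pi kx}-(-1)^k|\le\pi k(1-x^2)$ on $[-1,1]$, we have $|\mathbb Ee^{\mathrm i\omega S_i(\tau)}|\ge3/4$. If $J_i$ is finite, (C.3) gives $\sqrt{J_iL_i}\ge\omega\sigma^2/32-o(1)$. Hence $J_i\ge ck^2/\ell-o(1)\ge c\ell^{-1/3}-o(1)$.

All terms of (C.1) are nonnegative. Averaging over $i$ and adding Step 1 proves the lower bound in Proposition 3. ∎

### D. Proof of Proposition 4

Here $C$ depends only on $\rho$. All parameters are fixed before $n\to\infty$.

**Step 1: Feasibility.** In a holding phase $|H_i|\le a+\eta+2q$. In a moving phase $|H_i|\le a+\eta+3q$. Thus $|S_i|\le a+\eta+4q\le B/2$. Since $T_1\ge B$, we have $|H_i(t)-H_i(t-1)|\le3$ and $|M_i|\le4$. Therefore $|G|\le4$, and the limits in A2 are respected.

**Step 2: Cost.** Let $z(t)$ move linearly from $z_{k-1}$ to $z_k$ in the moving phase and equal $z_k$ in the holding phase. Call epoch $k$ *good* if, for $t_{k-1}\le t\le t_k$,

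$$|\bar H(t)-z(t)|\le\frac q{20},\qquad\Big|\sum_{u=t_{k-1}+1}^t\bar X(u)\Big|\le\frac q{20}.$$

Given the history at the start of an epoch, its targets, buffers, noises and loads are bounded and independent across stations. The $U_i$ have mean $z_k$ and the others have mean zero. By Hoeffding's inequality for epochs $k-1$ and $k$, epoch $k$ is good except with probability $e^{-\Omega(n)}$, uniformly in $k$.

Define the nominal path $R^0(t)=R(t_{k-1})-(z(t)-z_{k-1})$. It lies between $0$ and $R(t_{k-1})$. Its final value is negative only if $z_k=-w$.

In a good epoch, $R-R^0$ equals the cumulative sum of $G$ plus an error of size at most $3q/20$. Whenever $R<R^0$ we have $G\ge0$, and whenever $R>R^0$ we have $G\le0$. Looking back to the last time at which $R-R^0$ was zero or of the opposite sign, we obtain $|R-R^0|\le0.3q$.

Suppose epochs $k-1$ and $k$ are good and $G(t)>0$ in epoch $k$. Then $R(t)=-q$, so $R(t_{k-1})\le-0.7q$. The nominal path of epoch $k-1$ thus ended below zero. Hence $z_{k-1}=z_k=-w$, and $\bar S(t)\le-w-0.95q$. Sales are symmetric. Applying (A.1) to $\bar S$ gives

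$$(\rho B+1.9q)\,g\le\sigma^2/n+e^{-\Omega(n)}.$$

This implies (2) for large $n$.

**Step 3: A reference law.** Take $\nu_0$ from Lemma 3 for $p=d_\eta$ and $y_0=3q$. With $\epsilon=q^2/\eta^2$, define on $[-B/2,B/2]$

$$\nu=\frac{1-\epsilon}2\big(\nu_0(\cdot-a)+\nu_0(\cdot+a)\big)+\frac\epsilon B.$$

Then $\ln\nu$ is bounded. Let $\mu_z$ be the density of $U_i$ when $z_k=z$. The log-sum inequality gives, for $|y|\le3q$,

$$D(\mu_z(\cdot-y)\|\nu)\le\varphi(z/a)+Cq^2/\eta^2.\tag{D.1}$$

By (F1), $\Lambda_i$ is at most the time average of $K_t=\mathbb E\,D(P_{S_i(t)|\mathcal V_i}\|\nu)$. Below, every random draw is generated from its own independent seed.

**Step 4: Slots $t=t_{k-1}+j$ with $T_1\le j\le T_1+T_2$.** Here $S_i(t)=U+y$, where $U$ is the epoch-$k$ target of station $i$ and $y=F_i(t)+R(t)$.

Let $\mathcal Z$ consist of all loads and seeds, except the seeds of $U$ and the loads of station $i$ in the moving phases of epochs $k$ and $k+1$. Let $\mathbf M,\mathbf M'$ be its messages in these two phases. Each moving phase ends at a level that does not depend on its starting level. Therefore $\mathcal G=(\mathcal Z,\mathbf M,\mathbf M')$ determines all messages, the view $\mathcal V_i$, and $y$.

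Given $\mathcal Z$, the level $z_k$ is known and $U\sim\mu_{z_k}$. Given also $U=u$, the density of $(\mathbf M,\mathbf M')$ is

$$\prod_{j=1}^{T_1}f\Big(m_j-\alpha_j-\frac u{T_1}\Big)\prod_{j=1}^{T_1}f\Big(m'_j-\alpha'_j(\mathbf m)+\frac u{T_1}\Big),$$

where $\alpha,\alpha'$ do not depend on $u$. Its $u$-derivative has $L^1$ norm at most $2\delta$, with

$$\delta=\mathbb E\Big|\frac1{T_1}\sum_{j=1}^{T_1}\frac{f'}f(X_j)\Big|.$$

By A3, $f'=0$ almost everywhere on $\{f=0\}$, and $(f'/f)(X)$ is integrable with mean zero. The law of large numbers gives $\delta\to0$ as $T_1\to\infty$. By Lemma 4,

$$I(U;\mathcal G\mid z_k)\le\iota:=2B\delta.$$

Let $h$ denote differential entropy. By (F1), $K_t\le-h(U\mid\mathcal G)-\mathbb E\ln\nu(U+y)$. Replace the conditional law of $U$ given $\mathcal G$ by $\mu_{z_k}$. The first term changes by at most $\iota$. By (F2), the second changes by at most $\|\ln\nu\|_\infty\sqrt{2\iota}$. Fix $T_1$ so that the total change is at most $q^2/\eta^2$. Then (D.1) gives

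$$K_t\le\mathbb E\varphi(z_k/a)+Cq^2/\eta^2.$$

In such a slot of a good epoch, $|s(t)|\le\rho+3q/B$ and $|z_k/a-s(t)|\le C\eta/B$. Both $s(t)$ and $z_k/a$ stay away from $\pm1$ by an amount depending only on $\rho$, so $\varphi$ is $C$-Lipschitz between them.

Apply Lemma 2 to the function that equals $\varphi$ on $|y|\le\rho+3q/B$ and falls linearly to zero over a further $q/B$. By (2), these slots contribute at most

$$\Phi(\rho)+C(\eta/B+q^2/\eta^2)+o(1)$$

to $\Lambda$.

**Step 5: Slots with $1\le j<T_1$.** Reveal all loads and seeds except $N_i(t)$, $X_i(t)$ and $X_i(t+1)$. Also reveal $M_i(t)$ and $M_i(t+1)$. This determines $\mathcal V_i$ and $S_i(t)-N_i(t)$.

Up to known shifts, the two messages are $X_i(t)+N_i(t)$ and $X_i(t+1)-N_i(t)$. By Lemma 4 they carry at most $4\|f'\|_1$ nats about $N_i(t)$. Hence

$$K_t\le-h(N_i(t))+4\|f'\|_1+\|\ln\nu\|_\infty.$$

This bound does not depend on $T_2$ or $n$. For large $T_2$, these slots contribute at most $q^2/\eta^2$. The bound on $\Lambda$ follows.

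**Step 6: Load leakage.** Let $q\ge1$. The view is a function of the messages of station $i$ and of the other stations' loads and seeds. The latter are independent of $X_i$. Condition on them, on all of $X_i$, and on the seeds that station $i$ uses in Step 2 of Algorithm 1. Together with the earlier messages, these determine $H_i(t-1)$ and the current target.

Apply (F1) and the chain rule to the messages of station $i$. Use a product reference law that is uniform on $[-4,4]$ in moving slots and has density $f$ in holding slots.

In a moving slot, the message is conditionally uniform on an interval of length two, and contributes $\ln4$. In a holding slot, its expected contribution is $I(X';F'-X')$. This is at most $C/q^2$ by (F1) and Lemma 3. Thus

$$L\le C/q^2+(T_1/T_2)\ln4.$$

Increasing $T_2$ completes the proof. ∎
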